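# Local and Additive Clustering Rules for Networks: A Characterization and a Computational Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine all clustering rules for weighted networks that return unordered partitions and satisfy six axioms: connectedness, anonymity, locality, additivity, continuity, and resolvability. No axiom mentions density or a quality function. Apart from the rule that always returns singletons, every such rule maximizes a sum over clusters. Each term is the cluster's internal link weight times a strictly decreasing function of its size. Two further axioms, richness and background invariance, single out the sum of average degrees. Unless $\mathsf P=\mathsf{NP}$, no rule that satisfies the six axioms and sometimes returns a cluster of exactly four nodes can be computed exactly in polynomial time. In particular, no rich one can. There is a polynomial-time rule that satisfies the six axioms and returns clusters of up to three nodes.

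JEL Classification: C63; D71; D85

Keywords: networks; clustering; axiomatic characterization; computational complexity

## 1. Introduction

We study rules that partition the nodes of a weighted network into communities. We ask whether a formula for the quality of a community can be derived from conditions on a rule's inputs and outputs alone. We also ask whether an efficient algorithm can meet those conditions.

Our starting point is Kitti, Pihlava and Salonen (2018). Their function $F$ repeatedly removes a connected set of largest average degree. Their main theorem states that a recursive method satisfying three axioms gives the partition of $F$ or a coarser one. The average degree is written into one of their axioms, and extracting one cluster at a time is part of their model.

We assume neither. We keep connectedness, and we keep one feature of their recursion: deleting a cluster leaves the remaining clusters in place. We add that a partition chosen for each of two layers of a network is also chosen for their sum. Together with anonymity and two conditions on limits and ties, this forces every nontrivial rule to maximize
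$$\sum_{C\in P}\alpha(|C|)\sum_{i,j\in C}a_{ij}$$
over partitions $P$, for a strictly decreasing sequence $\alpha$ (Theorem 1). Two more axioms give $\alpha(k)=1/k$, so the average degree becomes a conclusion (Theorem 2). Every rule in the class that can return a four-node cluster is NP-hard to compute (Theorem 3).

Kleinberg (2002) proved that scale invariance, richness, and consistency contradict each other. Our axioms include scale invariance and are compatible with richness. The obstacle we find is computational.

Much subsequent work assumes that a quality function exists and places axioms on it (Ackerman and Ben-David 2008; van Laarhoven and Marchiori 2014). Puzicha, Hofmann and Buhmann (2000) had already obtained size-normalized objectives in this way, and Yanagisawa and Hara (2016) give axioms for the density of a single set. Characterizations of the clustering function itself are known for single linkage (Zadeh and Ben-David 2009) and for the class of linkage methods (Ackerman, Ben-David and Loker 2010). Kuroda et al. (2026) show that hierarchical versions of Kleinberg's axioms admit uncountably many methods.

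Traag, Van Dooren and Nesterov (2011) ask which methods have no resolution limit, and they examine this within the class of Potts objectives. Their property is our locality axiom. In Theorem 1, the main difficulty is to prove that any objective exists.

The objective of Theorem 2 is known as ratio association. For a fixed number of clusters it is a kernel $k$-means objective (Dhillon, Guan and Kulis 2007). Darlay, Brauner and Moncel (2012) proved that maximizing it is NP-hard. Theorem 3 contains the weighted version of that result and covers every rich rule allowed by the axioms. Kawase and Miyauchi (2017) study general size functions for extracting one dense set.

Several ideas come from other subjects. Additivity is a version of the reinforcement axiom with which Smith (1973) and Young (1975) characterized scoring rules. Bartholdi, Tovey and Trick (1989) derived NP-hardness of voting rules from a characterization. Our proof offers one node an outside option and studies the price at which it leaves, which resembles the use of convex utility functions in mechanism design (Rochet 1987).

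Section 2 contains the definitions and axioms, and Section 3 the results. Three proofs are deferred to the Appendix.

## 2. Preliminaries

A *network* consists of a finite nonempty set $V\subset\mathbb N$ and a nonnegative matrix $A=(a_{ij})_{i,j\in V}$ with zero diagonal. We denote it simply by $A$. We treat directed networks. All statements and proofs also hold within the class of undirected networks, if all matrices and all coefficient arrays of linear functions are taken to be symmetric.

Nodes $i,j$ are *linked* if $a_{ij}+a_{ji}>0$, and connectedness refers to this relation. An *edge of weight $w$* means $a_{ij}=a_{ji}=w/2$. A network is *positive* if all its off-diagonal entries are positive.

We write $A[S]$ for the subnetwork on $S$, and $A-j$ for $A[V\setminus\{j\}]$. Put $e_A(S)=\sum_{i,j\in S}a_{ij}$, and call $S$ *linkless* if $e_A(S)=0$.

Partitions are unordered, and their members are called clusters. The partition $P^A$ is obtained from $P$ by breaking every linkless cluster into singletons. The network $J$ has all off-diagonal entries equal to 1. The network $J_P$ agrees with $J$ inside the clusters of $P$ and is zero elsewhere.

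A *clustering rule* $f$ assigns to each network $A$ a nonempty set $f(A)$ of partitions, which are said to be *chosen* at $A$. The *trivial rule* always chooses only the partition into singletons.

### 2.1. Axioms

The first axiom is that of Kitti, Pihlava and Salonen (2018).

**Axiom 1** (Connectedness). Every cluster of a chosen partition is connected.

**Axiom 2** (Anonymity). Renaming the nodes by a bijection renames the chosen partitions accordingly.

**Axiom 3** (Locality). If $P\in f(A)$ and $C\in P$, $C\ne V$, then $P\setminus\{C\}\in f(A[V\setminus C])$.

By repeated use, every nonempty subfamily of a chosen partition is chosen on its union.

For the next axiom, think of $A$ and $B$ as the contacts observed in two periods. If both periods indicate the same communities, pooling the data should indicate them too. The case $A=B$ is scale invariance.

**Axiom 4** (Additivity). If $P\in f(A)\cap f(B)$ and $s,t>0$, then $P\in f(sA+tB)$.

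The next axiom says that choices survive limits, except that a cluster dissolves when all its links vanish.

**Axiom 5** (Continuity). If $A_r\to A$ and $P\in f(A_r)$ for all $r$, then $P^A\in f(A)$.

The sixth axiom says that multiple choices are ties, which a small perturbation can break either way.

**Axiom 6** (Resolvability). If $P\in f(A)$, then every neighborhood of $A$ contains a network $B$ with $f(B)=\{P\}$.

The last two axioms are not used in Theorem 1. The second of them adapts the shift invariance of Puzicha, Hofmann and Buhmann (2000). It says that a uniform background can overturn a partition only by changing the number of clusters.

**Axiom 7** (Richness). Every partition of every node set is chosen at some network.

**Axiom 8** (Background Invariance). If $c>0$, $P\in f(A)$, $Q\in f(A+cJ)$, and $|P|=|Q|$, then $P\in f(A+cJ)$.

*Example 1.* Let $A$ be the path $1,2,3,4$ with edge weights $4,1,1$, and let $B$ be the same path with weights $1,1,4$. The function $F$ finds the clusters $\{1,2\}$ and $\{3,4\}$ in both, in opposite orders. In $A+B$ it finds a single cluster. Hence $F$ violates Axiom 4. ◁

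### 2.2. The rules $F_\alpha$

A *weight sequence* is a sequence $\alpha(2)>\alpha(3)>\cdots$ of positive numbers. The value of $\alpha(1)$ is immaterial. Put
$$U_P(A)=\sum_{C\in P}\alpha(|C|)\,e_A(C).$$
A partition is *optimal* at $A$ if it maximizes $U_P(A)$ over all partitions. Let $F_\alpha(A)$ be the set of optimal partitions with connected clusters.

Call $\alpha$ *regular* if, for every $V$, the partition $\{V\}$ is either uniquely optimal at $J$ or not optimal at $J$.

For $\alpha(k)=1/k$ we denote the rule by $F_{\rm av}$. It maximizes the sum of the clusters' average degrees. In this case
$$U_P(J)=|V|-|P|, \tag{1}$$
so this sequence is regular.

## 3. Results

We begin with three facts about the rules $F_\alpha$. A rule is *tractable* if some polynomial-time algorithm returns one chosen partition for every undirected network with rational weights.

**Proposition 1.** *If $\alpha$ is a regular weight sequence, then $F_\alpha$ is a clustering rule satisfying Axioms 1–6.*

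**Proposition 2.** *Let $\alpha$ be a weight sequence with $(k-1)\alpha(k)>\alpha(2)$ for some $k$. If $F_\alpha$ is tractable, then $\mathsf P=\mathsf{NP}$.*

**Proposition 3.** *There is a tractable rule satisfying Axioms 1–6 whose possible cluster sizes are exactly 1, 2, and 3.*

The proofs are in the Appendix.

In Lemmas 1–5, $f$ is a nontrivial rule satisfying Axioms 1–6. We say that $P$ is *stable* at $B$ if it is chosen at all networks sufficiently close to $B$.

**Lemma 1.**

*(a) If $P$ is stable at $B$, then $f(B)=\{P\}$. The converse holds if $B$ is positive or $P$ has at most one singleton.*

*(b) If $P$ is stable at $B$ and chosen at $A$, then it is stable at $sA+tB$ for all $s,t>0$.*

*Proof.* (a) The first claim follows from Axiom 6. Suppose that $f(B)=\{P\}$ but $P$ is not stable. Then a fixed $Q\neq P$ is chosen along a sequence tending to $B$, so $Q^B=P$. Thus $Q$ has a linkless cluster with at least two nodes. Either hypothesis excludes this.

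(b) Fix a small $\eta\in(0,s)$. Write a network $Y=sA+tB+E$, with $E$ small, as
$$Y=(s-\eta)A+tB',\qquad B'=B+(\eta A+E)/t.$$
Where $a_{ij}>0$, the entry of $B'$ is nonnegative because $E$ is small. Where $a_{ij}=0$, it equals $y_{ij}/t\ge0$. So $B'$ is a network close to $B$, and Axiom 4 gives $P\in f(Y)$. □

Let $O_P$ be the set of positive networks at which $P$ is the only choice. By Lemma 1, these sets are disjoint open convex cones. By Axiom 6, a positive network at which $P$ is chosen lies in the closure of $O_P$. In particular, the union of the cones is dense in the set of networks on $V$.

A size $k$ is *admissible* if some chosen partition has a cluster of $k$ nodes. A partition is admissible if all its cluster sizes are. It is *proper* if, in addition, it has at most one singleton.

**Lemma 2.**

*(a) If $|V|$ is admissible, then $\{V\}$ is the only choice at $J$.*

*(b) The size 2 is admissible, and two singletons of a chosen partition are never linked.*

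*(c) $O_P$ is nonempty if and only if $P$ is proper. In that case $P$ is stable at $J_P$.*

*Proof.* Summing a nonzero network over all permutations of its nodes gives a positive multiple of $J$. We call this symmetrization.

(a) Let $|V|\geq2$. By locality, $\{V\}$ is chosen at some connected network. Symmetrization shows that it is chosen at $J$, so $O_{\{V\}}$ is nonempty. Symmetrizing a member of this cone gives $J\in O_{\{V\}}$.

(b) Let $k$ be the least admissible size above 1. On $k$ nodes, only $\{V\}$ and the partition into singletons can be chosen. The latter is never chosen at a nonzero network, by symmetrization and (a). Hence $\{V\}$ is chosen at a network with just one edge, and connectedness forces $k=2$. The claim about singletons now follows from locality.

(c) If $O_P$ is nonempty, then $P$ is proper by (b). Conversely, let $P$ be proper. Any choice at $J_P$ refines $P$ by connectedness, and equals $P$ by locality and (a). By Lemma 1, $P$ is stable at $J_P$, so nearby positive networks belong to $O_P$. □

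We now give a node an outside option. Fix $V$ with $|V|\ge2$, a node $j\in V$, and two new nodes $x,y$. For $\tau\ge0$, form $N(A,\tau)$ by adding to $A$ an edge $xy$ of weight 1 and an edge $yj$ of weight $\tau$. This network is affine in $(A,\tau)$. Let $B_\tau$ be its restriction to $\{x,y,j\}$.

By connectedness and Lemma 2(b), the only possible choices at $B_\tau$ are
$$D_0=\{\{x,y\},\{j\}\},\qquad D_1=\{\{x,y,j\}\},\qquad D_2=\{\{x\},\{y,j\}\}.$$
The partition $D_0$ is stable at $B_0$. Exchanging $x$ with $j$ and rescaling shows that $D_2$ is the only choice for large $\tau$. By Axioms 4 and 5, $D_0$ is therefore chosen exactly on an interval $[0,\tau^*]$ with $\tau^*>0$. By Lemma 1 it is the only choice for $\tau<\tau^*$.

Symmetrically, $D_2$ is chosen exactly for $\tau\ge1/\tau^*$, and is the only choice for $\tau>1/\tau^*$. Hence $\tau^*\le1$. Put $(D,\tau^+)=(D_1,1)$ if $\tau^*<1$, and $(D,\tau^+)=(D_2,2)$ otherwise. Then
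$$f(B_\tau)=\{D\}\qquad\text{for }\tau^*<\tau\le\tau^+. \tag{2}$$

For partitions $P$ of $V$ and $R$ of $V\setminus\{j\}$, write
$$P^{\rm in}=P\cup\{\{x,y\}\},\qquad R^{\rm out}=R\cup D.$$
Let $W$ be the set of positive networks on $V$ with all entries below $\delta$, and let $W_R=\{A\in W: A-j\in O_R\}$. These sets are open and convex.

**Lemma 3.** *For sufficiently small $\delta>0$ the following hold.*

*(a) On $W\cap O_P$, the function $p(A)=\max\{\tau: P^{\rm in}\in f(N(A,\tau))\}$ is well defined and concave, and $\tau^*\le p(A)<\tau^+$. For $\tau<p(A)$, the only choice at $N(A,\tau)$ is $P^{\rm in}$.*

*(b) On $W_R$, the function $q_R(A)=\min\{\tau:R^{\rm out}\in f(N(A,\tau))\}$ is well defined and convex.*

*(c) On $W_R\cap O_P$ we have $p=q_R$.*

*Proof.* For small $\delta$, all $A\in W$, and all $\tau\in[0,\tau^+]$, we claim that every partition chosen at $N(A,\tau)$ has two properties:

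1. The cluster of $y$ is $\{x,y\}$, $\{x,y,j\}$, or $\{y,j\}$.
2. If $\tau=\tau^+$, this cluster is not $\{x,y\}$.

Otherwise a fixed partition violates one of them along a sequence $A_r\to0$, $\tau_r\to\tau$. Apply Axiom 5. At $N(0,\tau)$, the node $y$ cannot be a singleton, since then $x$ would be one too. So the cluster of $y$ is not dissolved and is connected in $N(0,\tau)$, which gives property 1. A violation of property 2 would give $D_0\in f(B_{\tau^+})$ by locality, contrary to (2).

If the cluster of $y$ is $\{x,y\}$, locality shows that the other clusters are chosen at $A$. Otherwise $\{x,y,j\}$ is a union of clusters, and the other clusters are chosen at $A-j$. In this second case $\tau\ge\tau^*$, and for $\tau>\tau^*$ the restriction to $\{x,y,j\}$ is $D$.

(a) For $\tau<\tau^*$ the only choice is therefore $P^{\rm in}$. By Axioms 4 and 5, the values of $\tau$ at which it is chosen form a closed interval. This interval excludes $\tau^+$. Concavity follows from Axiom 4. Since $P^{\rm in}$ is stable at $N(A,0)$, Lemma 1 gives the last claim.

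(b) The partition $R^{\rm out}$ is chosen at $\tau^+$ and never below $\tau^*$. Axiom 5 gives the minimum, and Axiom 4 gives convexity.

(c) Part (a) gives $q_R\ge p$. For $p(A)<\tau\le\tau^+$, the only possible choice is $R^{\rm out}$, so $q_R\le p$. □

The next lemma is the key step. The clustering of $A-j$ may be very different from that of $A$, but it does not affect how the price $p$ depends on the links of $j$.

**Lemma 4.** *For each admissible $k\ge2$ there are numbers $\alpha'(k),\alpha''(k)$, with positive sum, such that the following holds for all $V$, $j$, and proper $P$. On $W\cap O_P$, the gradient of $p$ with respect to the links at $j$ is a constant vector $c^j_P$. If $C$ is the cluster of $j$, its entries for $(a_{ji},a_{ij})$ are $(\alpha'(|C|),\alpha''(|C|))$ when $i\in C\setminus\{j\}$, and $(0,0)$ when $i\notin C$.*

*Proof.* Write $A=(u,A')$, where $u$ lists the links at $j$ and $A'=A-j$.

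*Step 1: the gradient is constant.* Being concave, $p$ is continuous on the open set $W\cap O_P$. By Lemma 3 it is affine on each of the finitely many sets $W_R\cap O_P$.

Take an open box in $W\cap O_P$. For a dense set of $A'$ in the box, $p(\cdot,A')$ is affine, with gradient in a fixed finite set. By continuity this holds for every $A'$ in the box, and the gradient varies continuously with $A'$. It is therefore constant on the box. Since $W\cap O_P$ is connected, it is constant throughout.

*Step 2: only the cluster of $j$ matters.* Take a small $\varepsilon>0$ and put $A^0=\varepsilon J_P-j$. Choose a sequence $A'_r\to A^0$ within a single cone $O_R$. Let $u$ be any positive vector close to the links at $j$ in $\varepsilon J_P$. By Lemma 2(c), $(u,A'_r)\in W_R\cap O_P$ for large $r$.

Let $\tau$ be a limit point of $p(u,A'_r)$. By Lemma 3 and Axiom 5, both $P^{\rm in}$ and $R^{A^0}\cup D$ are chosen at $N((u,A^0),\tau)$. The clusters of $R^{A^0}$ are connected in $A^0$, so each lies inside a cluster of $P$. Thus $C\cup\{x,y\}$ is a union of clusters in both partitions. By locality, both $\{C,\{x,y\}\}$ and a different partition are chosen on this set.

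If $C=\{j\}$, it follows that $\tau=\tau^*$ for every such $u$, so $c^j_P=0$. Otherwise Lemma 3(a), applied to the node set $C$, gives
$$\lim_r p(u,A'_r)=p^C\big((u,A^0)[C]\big),$$
where $p^C$ is the price function on $C$. As $u$ ranges over an open set, $c^j_P$ equals $c^j_{\{C\}}$ on links inside $C$ and vanishes elsewhere. By anonymity, $c^j_{\{C\}}$ has one value on outgoing links and one on incoming links, and these depend only on $|C|$.

*Step 3: the sum is positive.* Let $P=\{V\}$ and $|V|=k$. As $L\to\infty$, the network $N(LJ,\tau^+)/L$ tends to $J$ together with two isolated nodes. By connectedness, locality, and Lemma 2(a), $V$ is a cluster of every choice at that limit. Axiom 5 and Lemma 2(b) then show that $P^{\rm in}$ is chosen at $N(LJ,\tau^+)$ for large $L$.

It is also chosen at $N(\varepsilon J,\tau^*)$. A convex combination with small weight on the first network gives $p(\varepsilon'J)>\tau^*$ for some $\varepsilon'<\delta$. Hence $p(u,A')>\tau^*$ at some point of a set $W_R\cap O_P$ where all entries of $u$ equal $\varepsilon'$.

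The network $N((0,A'),\tau)$ is the disjoint union of $A'$ and $B_\tau$. By connectedness, locality, and (2), $R^{\rm out}$ is chosen there for $\tau^*<\tau\leq\tau^+$. By continuity it is also chosen for $\tau=\tau^*$. Axiom 4 now gives
$$q_R(\lambda u,A')\le\lambda p(u,A')+(1-\lambda)\tau^*<p(u,A')\qquad(0<\lambda<1).$$
For $\lambda$ near 1 the left side equals $p(\lambda u,A')$. Thus $c^j_P\cdot u>0$, which means $\alpha'(k)+\alpha''(k)>0$. □

For admissible $k\ge2$, put $\alpha(k)=(\alpha'(k)+\alpha''(k))/2>0$. This defines $U_P$ for all admissible partitions.

Let $h(A)=\sum h_{ij}a_{ij}$ be a nonzero linear function. We say that distinct partitions $P,Q$ *meet along $h$* if there is an open ball of positive networks, centered on $\{h=0\}$, whose half $h>0$ lies in $O_P$ and whose half $h<0$ lies in $O_Q$.

**Lemma 5.** *If $P$ and $Q$ meet along $h$, then $U_P-U_Q=\mu h$ for some $\mu>0$.*

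*Proof.* Rescale the ball so that it lies in $W$ for every choice of $j$. Let $Z$ be its intersection with $\{h=0\}$. Both $P$ and $Q$ are chosen throughout $Z$.

Let $T$ be a class of the finest common coarsening of $P$ and $Q$ on which they differ. By locality, two partitions are chosen at $A[T]$ for every $A\in Z$. If $h$ involved a link not inside $T$, these subnetworks would fill an open set, contrary to Axiom 6. So $h$ involves only links inside $T$. Since $h\ne0$, there is only one such class, and $P$ and $Q$ agree outside $T$.

Call a pair of nodes *changed* if it is together in exactly one of $P,Q$. The changed pairs connect $T$. To see this, take two nodes of $T$ that share a cluster in one of the partitions. Either they form a changed pair, or they lie in $C\cap C'$ for some $C\in P$ and $C'\in Q$. In the latter case $C\ne C'$ by the choice of $T$. Any node of the symmetric difference of $C$ and $C'$ then forms a changed pair with both.

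Let $h^j$ be the vector of coefficients of $h$ on the links at $j$, and suppose $h^j\ne0$. The networks $A-j$ with $A\in Z$ then fill an open set, so one of them, say $A'$, lies in some $O_R$. Within the ball, the convex function $q_R(\cdot,A')$ has gradient $c^j_P$ where $h>0$ and gradient $c^j_Q$ where $h<0$. Continuity and convexity give
$$c^j_P-c^j_Q=\mu_jh^j,\qquad\mu_j\ge0. \tag{3}$$

For a pair $i,j$, let $(d',d'')$ be the entries of $c^j_P-c^j_Q$ for $(a_{ji},a_{ij})$. By Lemma 4, these are also the entries of $c^i_P-c^i_Q$ for $(a_{ij},a_{ji})$. If the pair is changed, then
$$\mu_j(h_{ji}+h_{ij})=d'+d''\ne0.$$
So $\mu_j>0$ and $h^i\ne0$, and (3) applied at $i$ gives $\mu_i=\mu_j$.

Starting from any node with $h^j\neq0$ and following changed pairs, we find that (3) holds at all nodes of $T$ with a common $\mu>0$. For any pair $i,j$ in $T$, we therefore have
$$(d',d'')=\mu(h_{ji},h_{ij})=\mu(h_{ij},h_{ji}).$$
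Thus $\mu h_{ij}=(d'+d'')/2$, which is the coefficient of $a_{ij}$ in $U_P-U_Q$. All other coefficients vanish on both sides. □

We can now prove the characterization.

**Theorem 1.** *A clustering rule satisfies Axioms 1–6 if and only if it is the trivial rule or equals $F_\alpha$ for a regular weight sequence $\alpha$.*

*Proof.* The trivial rule satisfies the axioms, and so does $F_\alpha$ by Proposition 1. Conversely, let $f$ be a nontrivial rule satisfying them, and define $\alpha$ on admissible sizes as above.

Let $M(A)$ be the maximum of $U_P(A)$ over admissible partitions. Pairing up singletons turns an admissible partition into a proper one without lowering its value. So $M(A)$ is also the maximum over proper partitions.

*Step 1: if $A\in O_P$, then $U_P(A)=M(A)$.* Separate every two nonempty cones by a hyperplane through the origin. A positive network with two choices lies in the closures of two cones, and hence on one of these hyperplanes.

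Suppose first that $A$ lies on none of the hyperplanes, and let $Q$ be proper. A segment from $A$ to a generic point of $O_Q$ crosses the hyperplanes one at a time. It passes through the cones of partitions $P=P_0,\dots,P_m=Q$, and consecutive ones meet along the hyperplane being crossed. By Lemma 5, $U_{P_i}-U_{P_{i+1}}$ vanishes at the crossing and is positive just before it. Being affine along the segment, it is positive at $A$.

Summing gives $U_P(A)\ge U_Q(A)$. By continuity, this inequality holds on all of $O_P$.

*Step 2: every chosen partition attains $M$.* Any network $B$ is a limit of networks in a single cone $O_Q$. Then $Q^B$ is chosen at $B$ and attains $M(B)$. In particular, a partition that is the only choice attains $M$. Axiom 6 and the continuity of $M$ extend this to all choices.

*Step 3: if an admissible $P$ attains $M(A)$, then $P^A\in f(A)$.* The singletons of $P$ are pairwise unlinked, since $\alpha(2)>0$. Pairing them up changes neither $U_P(A)$ nor $P^A$, so we may assume that $P$ is proper. By Lemma 2(c) and Step 2, $P$ attains $M$ at all networks near $J_P$.

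Suppose that an admissible $Q$ also attains $M(J_P)$. Then $U_P-U_Q$ has a local minimum at $J_P$. Its coefficients on links inside clusters of $P$ must vanish, so $Q$ splits no cluster of $P$. Its other coefficients must be nonnegative, so $Q$ joins no two clusters of $P$. Hence $Q=P$.

It follows that $P$ is the only admissible maximizer at $A+\varepsilon J_P$, and by Step 2 it is chosen there. Let $\varepsilon\to0$ and apply Axiom 5.

*Step 4: completing the sequence.* For $k\ge2$, put
$$m_k=\min\{M(A):|V|=k,\ e_A(V)=1\}>0.$$
If $k$ is admissible, then $m_k=\alpha(k)$, by Lemma 2(a) and Step 2.

If $l>k$ is admissible, then $\alpha(l)<m_k$. Indeed, add $l-k$ isolated nodes to a network attaining $m_k$. Chosen partitions keep these nodes as singletons, so $M$ is still $m_k$. The one-cluster partition has value $\alpha(l)$. It cannot attain $M$, by Step 3 and connectedness.

Thus $\alpha$ is strictly decreasing on admissible sizes. Extend it to a weight sequence with $\alpha(k)<m_k$ for every inadmissible $k$. To do so, use values slightly above $\alpha(l)$ when $l$ is the next admissible size, and sufficiently small values when there is no such $l$.

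A cluster of inadmissible size that contains a link can now be strictly improved by splitting it. Hence the maximum over all partitions is $M$, and every optimal partition with connected clusters is admissible. Steps 2 and 3 give $f=F_\alpha$. Finally, $\{V\}$ is uniquely optimal at $J$ when $|V|$ is admissible, and is not optimal otherwise. So $\alpha$ is regular. □

*Remark 1.* It follows that weakening links between clusters never overturns a chosen partition. This is one half of Kleinberg's consistency axiom. Kitti, Pihlava and Salonen (2018) assume a related property of the main cluster, whereas here it is a consequence of the other axioms. ◁

The next theorem identifies the average degree.

**Theorem 2.** *The rule $F_{\rm av}$ is the only clustering rule satisfying Axioms 1–8.*

*Proof.* The rule $F_{\rm av}$ satisfies Axioms 1–6 by Proposition 1. Equation (1) gives Axiom 8. Together with connectedness and locality, it also shows that $P$ is chosen at $J_P$, which gives richness.

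Conversely, a rule satisfying Axioms 1–8 is some $F_\alpha$ for which all sizes are admissible. By Lemma 2(a), $\alpha(3)<\alpha(2)<3\alpha(3)$. Hence $\alpha(3)(1+2t_0)=\alpha(2)$ for some $t_0\in(0,1)$.

Take a set $C$ of $k\ge2$ nodes, a node $j\in C$, and two new nodes $x,y$. Put $\varepsilon J$ on $C$. Add an edge $xy$ of weight 1 and edges $xj,yj$ of weight $t$. At $(t,\varepsilon)=(t_0,0)$, every optimal partition contains $\{x,y\}$ or $\{x,y,j\}$. At nearby values with $\varepsilon>0$, Lemma 2(a) therefore leaves only two candidates:
$$P=\{\{x,y\},C\},\qquad Q=\{\{x,y,j\},C\setminus\{j\}\}.$$

The difference $U_P-U_Q$ is affine in $(t,\varepsilon)$, strictly decreasing in $t$, and zero at $(t_0,0)$. So there is such a network $A$ at which exactly $P$ and $Q$ are optimal, and both are chosen. For small $c>0$, one of them is chosen at $A+cJ$. By Axiom 8, both are. Hence $U_P(J)=U_Q(J)$.

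Put $\varphi(k)=k(k-1)\alpha(k)$. We have shown that
$$\varphi(k)-\varphi(k-1)=\varphi(3)-\varphi(2)\qquad(k\ge2).$$
Since $\varphi(1)=0$, we get $\varphi(k)=(k-1)\varphi(2)$. Thus $\alpha(k)$ is proportional to $1/k$. □

We now obtain the impossibility theorem.

**Theorem 3.** *Let $f$ satisfy Axioms 1–6, and suppose that some chosen partition has a cluster of even size at least four. Then $f$ is not tractable unless $\mathsf P=\mathsf{NP}$. In particular, if $\mathsf P\ne\mathsf{NP}$, no tractable rule satisfies Axioms 1–7.*

*Proof.* By Theorem 1, $f=F_\alpha$. Let $k\ge4$ be even and admissible. By Lemma 2(a), one cluster is strictly better at $J$ than $k/2$ pairs. That is, $k(k-1)\alpha(k)>k\alpha(2)$. Proposition 2 applies. □

Proposition 3 shows that four cannot be replaced by three. We do not determine the complexity of all the remaining rules, those with $(k-1)\alpha(k)\le\alpha(2)$ for every $k$. None of them is rich.

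*Remark 2.* Ordering the clusters, as Kitti, Pihlava and Salonen do, offers a way around Theorem 3. While links remain, remove any set $S$ with $|S|\geq2$ that maximizes $e_A(S)/(|S|-1)$. Leave the remaining nodes as singletons, and let the rule choose all partitions obtainable in this way. It is tractable by network flows (Picard and Queyranne 1982).

Maximizing sets are connected, and the defining inequalities survive limits and deletion of clusters. This gives Axioms 1, 3, and 5, and anonymity is clear. Since $P$ is chosen at $J_P$, the rule is rich. For Axiom 6, add a small multiple $w_iJ$ on the $i$th cluster $C_i$, with $w_i|C_i|$ strictly decreasing. Finally, the conclusion of Axiom 4 holds whenever the clusters can be extracted from $A$ and $B$ *in the same order*. ◁

The last result shows that the axioms of Theorem 1 are independent.

**Proposition 4.** *For each of Axioms 1–6, there is a rule that violates it and satisfies the other five.*

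*Proof.* The following rules violate Axioms 1–6, respectively.

1. Choose $\{V\}$ if $A\ne0$, and singletons if $A=0$.
2. Double all links at the node named 1, and then apply $F_{\rm av}$.
3. Apply $F_{\rm av}$ if $|V|\le3$, and the trivial rule otherwise.
4. Square all entries of $A$, and then apply $F_{\rm av}$.
5. Choose the partition into connected components.
6. Choose all partitions into connected clusters of at most two nodes.

For rule 2, the path $1,2,3$ with edge weights $1,0.8$ is split, but the path with weights $0.8,1$ is not. For rule 4, take an edge $xy$ of weight 1 and join $j$ to either endpoint with weight $0.8$. Each of the two networks forms one cluster, but their sum does not. The remaining checks follow directly from the definitions and Proposition 1. □

## Appendix

*Proof of Proposition 1.* A disconnected cluster containing a link is strictly improved by splitting it into components. Hence, if $P$ is optimal at $A$, then $P^A\in F_\alpha(A)$. This gives nonemptiness. It also gives Axiom 5, because optimality survives limits. Axioms 1–4 follow from the form of $U_P$.

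For Axiom 6, let $P\in F_\alpha(A)$, and let $C\in P$ have at least two nodes. Then $\{C\}$ is optimal at $A[C]$, and by symmetrization it is optimal at $J$. By regularity it is uniquely optimal there. For any partition $Q$, the common refinement $Q\wedge P$ therefore satisfies
$$U_Q(J_P)\le U_{Q\wedge P}(J_P)\le U_P(J_P).$$
Equality holds throughout only if $Q$ contains every nonsingleton cluster of $P$.

Since $P$ is optimal at both $A$ and $J_P$, every partition optimal at $A+\varepsilon J_P$ contains those clusters. The remaining nodes are pairwise unlinked, as $P$ is optimal at $A$. Hence $F_\alpha(A+\varepsilon J_P)=\{P\}$. □

*Proof of Proposition 2.* Let $s\ge3$ be the least integer with $(s-1)\alpha(s)>\alpha(2)$. For each fixed $s\geq3$, finding a maximum independent set in a simple $s$-regular graph is NP-hard (Fricke, Hedetniemi and Jacobs 1998). We reduce from this problem. All constants below depend only on $\alpha$.

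Put $\beta=\alpha(2)/2$ and $b=(s-1)\alpha(s)/2>\beta$. Consider a clique of $s$ nodes with unit edges, inside any network. If a cluster contains $r$ of its nodes, the clique edges in that cluster contribute at most $\beta r$ when $r<s$, and at most $bs$ when $r=s$.

*Stars.* A *star* has a center $y$, an edge $yx$ of weight 1, and edges of weight $t$ from $y$ to two *terminals* $j,j'$. If $Y$ is the cluster of $y$, the star contributes $\alpha(|Y|)$ times the weight of its edges inside $Y$. Call this the value of $Y$.

Let $t\in(0,1]$ be the least number at which a subset of the star containing $y$ and a terminal reaches the value $\alpha(2)$. Call $Y$ *tight* if its value is $\alpha(2)$. The set $\{x,y\}$ is tight, and no set has a larger value. Since $\alpha$ is strictly decreasing, tight sets lie within the star. For the same reason, all other sets have value at most $\alpha(2)-\gamma$, for a constant $\gamma>0$.

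Let $m$ be the least size of a tight set containing a terminal. There are two cases.

- **Case I:** some tight set has exactly one terminal. Then every tight set with both terminals has more than $m$ nodes. This is clear if $m=2$. Otherwise $t<1$ and $\{x,y,j\}$ is tight, so $\{y,j,j'\}$ is not tight, because $2t<1+t$.
- **Case II:** every tight set that contains a terminal contains both.

Put $\theta=\alpha(m+1)/\alpha(m)<1$. Choose $\rho>b$, with $\rho/\alpha(m)$ rational, so close to $b$ that
$$\beta+(s-1)\rho<sb,\qquad(s-1+\theta)\rho<sb. \tag{4}$$
Let $\eta=s(\rho-b)>0$.

*The network.* Let $H$ be a simple $s$-regular graph with $n$ vertices. For each vertex $v$, take a separate clique $K_v$ with unit edges, having one node for each edge of $H$ at $v$. An edge of $H$ then corresponds to two nodes $j,j'$ in different cliques.

In Case I, add a star with terminals $j,j'$. In Case II, add a new node $z$ and two stars, with terminals $j,z$ and $j',z$. Every star has its own nodes $x,y$.

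Multiply all star weights by an integer $L$. Then add a *premium* of weight $\rho/\alpha(m)$ to the edge between each clique node and the center of its star.

Given a partition $P$, call a clique node *taken* if it shares a cluster with that center. Call $v$ *full* if all nodes of $K_v$ are taken. Let $I(P)$ be the set of full vertices with no full neighbor. This set is independent for every $P$.

*The upper bound.* Suppose that the clusters of all centers are tight. A taken node then shares its cluster with no other node of its clique, and its premium contributes at most $\rho$. The two nodes corresponding to an edge of $H$ cannot both be taken in Case II. If both are taken in Case I, each premium contributes at most $\theta\rho$.

The edges and premiums of $K_v$ therefore contribute at most:

- $sb$, if no node is taken;
- $\beta r+(s-r)\rho\le\beta+(s-1)\rho$, if exactly $r$ nodes are not taken and $0<r<s$;
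- $(s-1+\theta)\rho$, if $v$ is full and has a full neighbor;
- $s\rho$, if $v\in I(P)$.

Let $\sigma=O(n)$ be the number of stars, and put $K=L\alpha(2)\sigma+sbn$. By (4),
$$U_P\le K+\eta|I(P)|. \tag{5}$$

*The lower bound.* Let $I$ be independent. Place each node of $K_v$, $v\in I$, in a tight set of size $m$ containing no other clique node. In all other stars use $\{x,y\}$. Keep the other cliques as clusters, and leave the remaining nodes as singletons. This partition has value $K+\eta|I|$.

*Decoding.* The clique edges and premiums have total weight $O(n)$, while a center whose cluster is not tight loses at least $\gamma L$. Take $L=L_0n$ with $L_0$ a sufficiently large integer. Every partition with such a center then has value at most $K-\eta$. By (5) and the lower bound, whenever $U_P$ exceeds the optimum minus $\eta$, the set $I(P)$ is a maximum independent set.

The number $t$ may be irrational. For a sufficiently large integer $L_1$, changing $t$ by at most $1/(L_1n^2)$ changes every $U_P$ by less than $\eta/2$. Run the assumed algorithm with $t$ replaced by each multiple of $1/(L_1n^2)$ in $[0,1]$, and return the largest set $I(P)$ obtained. This finds a maximum independent set in polynomial time. □

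*Proof of Proposition 3.* Let $\alpha(2)=1$, $\alpha(3)=1/2$, and $\alpha(k)=1/k^2$ for $k\ge4$. A cluster $C$ of $k\ge4$ nodes with a link contains a pair $S$ with $e_A(S)>e_A(C)/k^2$. It therefore belongs to no optimal partition. On two or three nodes, $\{V\}$ is uniquely optimal at $J$. So $\alpha$ is regular, the cluster sizes are as claimed, and Proposition 1 gives the axioms.

We use the simplex matching theorem of Anshelevich and Karagiozova (2011). Suppose that all pairs and triples of a finite set have nonnegative rational costs satisfying
$$c(\{i,j\})+c(\{j,l\})+c(\{i,l\})\le2c(\{i,j,l\}).$$
Then a cheapest partition into pairs and triples can be found in polynomial time.

The costs $c(C)=L|C|-\alpha(|C|)e_A(C)$ are nonnegative for large $L$ and satisfy this condition with equality. Some optimal partition consists of pairs, triples, and at most one singleton. Try each possible singleton, and also the case of none, and keep the best partition $P$ found. Then $P^A\in F_\alpha(A)$. □
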